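# Projected Least Squares and Maximum Likelihood Are Suboptimal for Quantum Process Tomography in Diamond Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected least squares (PLS) estimates a quantum channel by linear inversion followed by a Frobenius projection onto the set of Choi matrices. We study its worst-case sampling complexity for small diamond-norm error $\epsilon$. We assume randomly drawn settings, large dimension $d=2^k$, and a Kraus rank bound $r$ above an absolute constant. With inputs and measurements taken from mutually unbiased bases (MUB), the complexity is $\Theta(d^4r\min\{r,d\}/\epsilon^2)$. At full rank this is $d^7/\epsilon^2$, although the same data support the optimal $d^6/\epsilon^2$. With Pauli data at full rank, PLS needs $\Omega(200^k/\epsilon^2)$ samples, while $O(k\,144^k/\epsilon^2)$ suffice. The lower bounds cover the exact projection. In two-step PLS they cover every second step that does not increase the Frobenius distance to any channel, including hyperplane intersection projection run to a small tolerance. We also prove that maximum likelihood over all channels needs $\Omega(d^7/\epsilon^2)$ samples of MUB data, with or without an ancilla.

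## 1 Introduction

The last stage of quantum process tomography (QPT) turns noisy frequencies into a completely positive, trace-preserving map. The traditional tool is maximum likelihood (ML) [2]. A faster one is to project the least-squares (LS) estimator onto the set of channels [3]. Surawy-Stepney, Kahn, Kueng and Guţă [1], extending work on states [4], made this into a method with rigorous guarantees. They project first onto states and then onto channels, using their hyperplane intersection projection (HIP) algorithm for the second step. With MUB data, their estimator reaches Frobenius error $\epsilon$ from $\tilde O(rd^2/\epsilon^2)$ samples.

A channel that will be used inside a computation is usually judged in the diamond norm. Norm inequalities convert the guarantee of [1] into $\tilde O(d^4r\min\{r,d\}/\epsilon^2)$ samples for that norm, or $\tilde O(d^7/\epsilon^2)$ at full rank. Oufkir [5] reached $\tilde O(d^6/\epsilon^2)$ through an operator-norm analysis of the linear estimator. He proved this optimal for non-adaptive experiments without quantum memory, and [6] extends the lower bound to adaptive ones. Chen and Oufkir [7], again starting from the linear estimator of [1], showed that the adaptive complexity at rank $r$ is $\tilde\Theta(r^2d^2/\epsilon^2)$.

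One might therefore suspect that $d^7$ is an artefact of converting between norms. Indeed, projecting onto states at most doubles the operator-norm error [1, Lemma 2]. Physical estimators do have known drawbacks. They are biased [8], and numerically HIP inflates the rank and loses fidelity compared with a normalisation of the input marginal [9] (see also [10]). These works do not separate PLS or ML from the optimal diamond-norm rate.

Here we show that the loss is real. We construct channels for which enforcing physicality places a constant fraction of the whole Frobenius error on a *single input state*. The converted guarantee of [1] is consequently tight for MUB data, up to its logarithm, at every rank above a constant. The proof does not follow the iterations of any algorithm. It uses only the contraction property that [1] requires of its second step, so no other algorithm with that property can do better. A related argument applies to ML. Normalising the input marginal in place of the second step recovers $d^6/\epsilon^2$.

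**Roadmap.** Sections 2–4 fix the notation, the experiments and the estimators. Section 5 states the results. Section 6 constructs the hard channels and states the two propositions behind the lower bounds. The proofs are in the appendices.

## 2 Background

Let $d=2^k$ and $D=d^2$. The Choi matrix $\Phi$ of a channel $\mathcal C$ acts on $\mathbb C^d\otimes\mathbb C^d$. The first factor is the system $s$ (output) and the second is the ancilla $a$ (input). We have
$$\mathcal{CPTP}=\{\Phi\succeq0:\ \mathrm{Tr}_s\Phi=\mathbb 1/d\},\qquad \mathcal C(\rho)=d\,\mathrm{Tr}_a[\Phi(\mathbb 1\otimes\rho^\top)].$$
The Kraus rank is the rank of $\Phi$. We write $\|\cdot\|_p$ for Schatten norms and $\langle O,O'\rangle=\mathrm{Tr}(O^\dagger O')$. The letters $c,C$ denote positive absolute constants, and $o(1)$ refers to $d\to\infty$, uniformly in all other parameters.

Suppose that $\Phi$ has rank at most $r$ and that $\Phi+\Delta$ is a state. Then $\Delta$ is traceless with at most $r$ negative eigenvalues, so
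$$\|\Delta\|_1\le2\sqrt r\,\|\Delta\|_2,\qquad\|\Delta\|_1\le2r\|\Delta\|_\infty,\qquad\|\Delta\|_2^2\le2r\|\Delta\|_\infty^2.\tag{1}$$
The diamond norm of the corresponding map is a maximum over states $\rho$ [11]. Hölder's inequality gives
$$\|\Delta\|_\diamond=d\max_\rho\|(\mathbb 1\otimes\sqrt\rho)\Delta(\mathbb 1\otimes\sqrt\rho)\|_1\le\min\{d\|\Delta\|_1,\ d^{3/2}\|\Delta\|_2,\ d^2\|\Delta\|_\infty\}.\tag{2}$$

## 3 Experimental scenarios and least-squares estimators

We consider the four scenarios of [1], with settings drawn independently and uniformly in each of $N$ runs. Each scenario splits $\mathbb C^D$ into tensor factors of dimension $p$, each equipped with a complete set of MUBs. The record $x$ of a run consists of one MUB vector $z_j$ per factor. Put
$$z_x=\bigotimes_jz_j,\qquad X_x=\bigotimes_j\big((p+1)|z_j\rangle\langle z_j|-\mathbb 1\big),\qquad f_O(x)=D\langle z_x|O|z_x\rangle .$$
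The number $\gamma=\|X_x\|_2^2/D$ does not depend on $x$.

| Scenario | Factors | $\gamma$ |
|---|---|---|
| 1, 2: Pauli, ancilla-assisted or direct | $2k$, with $p=2$ | $(25/4)^k$ |
| 3: MUB, ancilla-assisted | one, with $p=D$ | $D+1-1/D$ |
| 4: MUB, direct | $s$ and $a$, with $p=d$ | $(d+1-1/d)^2$ |

Let $\mu$ be the uniform distribution on the $M\le d^6$ possible records. By Born's rule, $x$ has density $f_\Phi$ with respect to $\mu$. The LS estimator and its error are
$$\hat\Phi_{LS}=\frac1N\sum_{i=1}^NX_{x_i},\qquad E=\hat\Phi_{LS}-\Phi .$$

Complete sets of MUBs are 2-designs. Hence, for every matrix $O$ and all $2k$-qubit Pauli matrices $\sigma,\sigma'$,
$$\mathbb E_\mu[f_OX]=O,\qquad\mathbb E_\mu[\mathrm{Tr}(\sigma X)\,\mathrm{Tr}(\sigma'X)]=w_\sigma\delta_{\sigma\sigma'}.\tag{3}$$
Here $w_\sigma=(p+1)^j$ if $\sigma$ acts non-trivially on $j$ factors, and $\sum_\sigma w_\sigma=D^2\gamma$.

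## 4 Methods of projection

**Definition 1.** A matrix $Y\in\mathcal{CPTP}$ is a *PLS estimate* if it arises in one of the following ways.

- *Direct method.* $Y$ is the Frobenius projection of $\hat\Phi_{LS}$ onto $\mathcal{CPTP}$.
- *Two-step method.* There is a state $\hat\Phi_{CP1}$ commuting with $\hat\Phi_{LS}$, and a Hermitian $Y'$ with $\|Y-Y'\|_2\le\sqrt{\gamma/N}$, such that
$$\|\hat\Phi_{CP1}-\Phi\|_\infty\le2\|E\|_\infty,\tag{4}$$
$$\|Y'-\Psi\|_2\le\|\hat\Phi_{CP1}-\Psi\|_2\quad\text{for all }\Psi\in\mathcal{CPTP}.\tag{5}$$

Conditions (4) and (5) are the two key properties of [1], in the form in which they are proved there. The first step of [1], with or without its threshold, changes only eigenvalues and satisfies (4) [1, Lemma 2]. Any composition of Frobenius projections onto closed convex supersets of $\mathcal{CPTP}$ satisfies (5). This includes alternating projections, every variant of HIP, and the limit of Dykstra's algorithm [1, Lemma 3]. The tolerance $\sqrt{\gamma/N}$ allows for stopping after finitely many iterations and mixing with the maximally mixed state.

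We compare PLS with two other estimators. An *ML estimate* is any maximiser of $\sum_i\log f_Y(x_i)$ over $Y\in\mathcal{CPTP}$. The *normalised estimate* [9, 10] is
$$(\mathbb 1\otimes\hat M^{-1/2})\,\hat\Phi_{CP1}\,(\mathbb 1\otimes\hat M^{-1/2}),\qquad\hat M=d\,\mathrm{Tr}_s\hat\Phi_{CP1},$$
or an arbitrary Choi matrix if $\hat M$ is singular. In each case $\hat{\mathcal C}$ denotes the estimated channel.

## 5 Error bounds and sampling complexities

Our lower bounds are witnessed by one unentangled input, so they apply in particular to the diamond norm. The hard channel depends on $N$ but not on the algorithm.

**Theorem 1.** *In any of the four scenarios, let $d\ge C$, $C\le r\le d^2$ and $N\ge Cd^2\gamma$. There are a channel $\mathcal C$ of Kraus rank at most $r$ and a pure state $\rho$ such that, with probability at least $0.9$, every PLS estimate satisfies*
$$\|\hat{\mathcal C}(\rho)-\mathcal C(\rho)\|_1\ge c\min\Big\{1,\ d\sqrt{r\min\{r,d\}\,\gamma/N}\Big\}.$$

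**Theorem 2.** *In scenario 3 or 4, let $d\ge C$ and $N\ge Cd^7$. There are a channel $\mathcal C$ and a pure state $\rho$ such that, with probability at least $0.9$, every ML estimate satisfies*
$$\|\hat{\mathcal C}(\rho)-\mathcal C(\rho)\|_1\ge c\sqrt{d^7/N}.$$

The upper bounds follow the reasoning of [1] and [5], with a sharper concentration inequality in scenario 4. Set $\Gamma=9^k\log d$ in scenarios 1 and 2, $\Gamma=d^2\log d$ in scenario 3, and $\Gamma=d^2$ in scenario 4.

**Theorem 3.** *Let $d\ge C$ and $N\ge d^4$, and let $\mathcal C$ have Kraus rank at most $r$. With probability at least $0.9$,*
$$\|\hat{\mathcal C}-\mathcal C\|_\diamond\le\begin{cases}Cd\sqrt{r\min\{r,d\}\,\Gamma/N}&\text{for every PLS estimate,}\\ Cd\min\{r,d\}\sqrt{\Gamma/N}&\text{for the normalised estimate.}\end{cases}$$

Define the *sampling complexity* of an estimator as the least $N_0$ with the following property. For all $N\ge N_0$ and all channels of rank at most $r$, the diamond error is at most $\epsilon$ with probability at least $2/3$.

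**Corollary 1.** *For $d\ge C$, $C\le r\le d^2$ and $\epsilon\le c$, the sampling complexities are as follows, in units of $1/\epsilon^2$.*

| Data | PLS | ML | Normalised |
|---|---|---|---|
| Scenario 4, rank $r$ | $\Theta(d^4r\min\{r,d\})$ | – | $O(d^4\min\{r,d\}^2)$ |
| Scenario 4, $r=d^2$ | $\Theta(d^7)$ | $\Omega(d^7)$ | $O(d^6)$ |
| Scenarios 1 and 2, $r=d^2$ | $\Omega(200^k)$ | – | $O(k\,144^k)$ |

*The first two rows also hold in scenario 3, with an extra factor $\log d$ in the upper bounds.*

For $r>d$ in scenario 4, the second step of PLS thus costs a factor of order at least $r/d$ in samples, relative to normalising the same intermediate estimate.

## 6 Construction of the hard channels

We first give the motivation. Let $\Phi$ have $n$ eigenvalues equal to a small number $\lambda$, and let the noise have operator norm $\tau\ll\lambda$. The noise couples these eigenvectors to the kernel of $\Phi$. A positive matrix that reproduces the coupling must put weight about $n\tau^2/\lambda$ in the kernel. Trace preservation forces it to remove the same weight from the Kraus operators acting on the affected inputs.

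Suppose there are only about $m\ll n$ such operators, and that $\lambda\approx\tau\sqrt{n/m}$. Then the removal has Frobenius norm about $\sqrt n\,\tau$, comparable to the whole error. We let half of these operators also act coherently on one further input $b$, which inherits the distortion.

Let $q=d/4$. Choose orthonormal bases of the system and the ancilla, and split each into four groups of $q$ vectors. The groups span subspaces $S_1,\dots,S_4$ and $A_1,\dots,A_4$, which we identify with their projectors.

Each $S_i\otimes A_j$ has a Weyl (generalised Bell) basis of $q^2$ maximally entangled vectors. Order it so that the first $q$ vectors span $\{|l\rangle|l\rangle\}_{l\le q}$. Let $\Pi_{ij}^{(h)}$ project onto the first $h$ vectors. Its partial traces are $(h/q)A_j$ and $(h/q)S_i$.

The parameters are integers $1\le m\le q$ and $6m\le n\le q^2$, a number $0<\lambda\le1/(8n)$, and $\chi\in\{0,1\}$. Let $b$ be a basis vector of $A_4$. For $i\le m$, define:

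- $\alpha_i$, the $i$-th basis vector of $S_1$ tensored with $b$;
- $\alpha_i'$, the $i$-th basis vector of $S_2$ tensored with $b$;
- $\beta_i$, the $i$-th Weyl vector of $S_3\otimes A_2$.

With $P=\Pi_{11}^{(n)}$ and $\ell=1/(4md)$, set
$$\Phi_1=\lambda P+\ell\sum_{i\le m}\big(|\alpha_i+\beta_i\rangle\langle\alpha_i+\beta_i|+|\alpha_i'\rangle\langle\alpha_i'|\big)+\frac\chi{2D}\,\mathbb 1\otimes A_3,$$
$$\omega=\frac{\mathbb 1}d-\mathrm{Tr}_s\Phi_1=\frac{\mathbb 1}d-\frac{\lambda n}qA_1-\frac{\ell m}qA_2-\frac\chi{2d}A_3-\frac{|b\rangle\langle b|}{2d},$$
$$\Phi=\Phi_1+\Phi_2,\qquad\Phi_2=\frac qm(\mathbb 1\otimes\sqrt\omega)\Big(\sum_{j=1}^4\Pi_{4j}^{(m)}\Big)(\mathbb 1\otimes\sqrt\omega).$$
Since $0\preceq\omega\preceq\mathbb 1/d$ and $\mathrm{Tr}_s\Phi_2=\omega$, we have $\Phi\in\mathcal{CPTP}$. If $\chi=0$, its rank is at most $n+6m\le2n$. Bounding $\Phi_1$ and $\Phi_2$ separately gives
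$$\|\Phi\|_\infty\le\frac1{2m},\qquad\|\mathrm{Tr}_a\Phi\|_\infty\le\frac5d.\tag{6}$$

We also need the projectors $Q=S_2\otimes A_2$ and $L=\Pi_{32}^{(m)}+\Pi_{42}^{(m)}$, and the matrices
$$Z=\sum_{i\le m}|\alpha_i-\beta_i\rangle\langle\alpha_i-\beta_i|,\qquad H=\sum_{i\le m}\big(5|\alpha_i\rangle\langle\alpha_i|-4|\alpha_i'\rangle\langle\alpha_i'|\big).$$
Then $\Phi P=\lambda P$ and $\Phi Q=\Phi Z=0$. The projector $\mathbb 1\otimes A_2-L$ dominates $Q$ and has zero overlap with $\Phi$. For $Y=\Phi+\Delta\in\mathcal{CPTP}$, trace preservation therefore gives
$$\mathrm{Tr}(QY)\le\langle\mathbb 1\otimes A_2-L,\Delta\rangle=-\langle L,\Delta\rangle.\tag{7}$$

Call a matrix $T$ *admissible* if
$$T=QTP,\qquad\|T\|_\infty\le1,\qquad\mathrm{Tr}_s(TT^\dagger)\preceq(n/q)A_2.$$
The first proposition says that shot noise correlates strongly with such a matrix.

**Proposition 1.** *There are absolute constants $C_1\ge60$ and $a\in(0,1)$ with the following property. Let $d\ge C$, $N\ge d^4$, $m\ge m_0:=2^{19}$ and $\tau=C_1\sqrt{\gamma/N}$. For all $n,\lambda,\chi$ as above, the two bases can be chosen so that, with probability at least $0.95$,*
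$$\|E\|_\infty\le\tau\quad\text{and}\quad\mathrm{Re}\langle T,E\rangle\ge2an\tau\ \text{ for some admissible }T.$$
*If $m=q$ and $n=q^2$, the same choice can also ensure $\max_x|f_\Phi(x)-1|=o(1)$.*

The second proposition is deterministic. Put $s_0=18/a$, $\theta=a^2/128$, $c_0=\theta/s_0^2$ and $K=\sqrt{n/m}$. Assume that
$$K\ge68/c_0,\qquad K^2\le d,\qquad d\sqrt{mn}\,\tau\le c_0/20,\qquad\lambda=\theta K\tau.\tag{8}$$
Then $\lambda n=\theta K^2\sqrt{mn}\,\tau\le1/8$, as the construction requires, and $\theta K\ge7/a$. Let
$$s=s_0\tau,\qquad t=\frac{s^2n}{\lambda m}=\frac{K\tau}{c_0}.$$
For admissible $T$ define
$$W=\frac{s^2}\lambda\Big[TT^\dagger+\frac{S_2}q\otimes\Big(\frac nqA_2-\mathrm{Tr}_s(TT^\dagger)\Big)\Big],\qquad B_T=s(T+T^\dagger)+W+t(H-Z).$$

**Proposition 2.** *Assume (8) and let $T$ be admissible. Then $\Phi+B_T\in\mathcal{CPTP}$, and in fact $\Phi+B_T\succeq\frac\chi{2D}\mathbb 1\otimes A_3$. Suppose further that $Y=\Phi+\Delta\in\mathcal{CPTP}$ and a Hermitian matrix $G$ satisfy*

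1. $\mathrm{Tr}(PY)\le2n\lambda$ *and* $\mathrm{Tr}(QY)\le16\sqrt{mn}\,\tau$;
2. $\|G\|_\infty\le3\tau$ *and* $\mathrm{Re}\langle T,G\rangle\ge an\tau$;
3. $\langle G-\Delta,B_T\rangle\le16n\tau^2$.

*Then, for $\rho=(|b\rangle\langle b|)^\top$, the channel with Choi matrix $Y$ obeys*
$$\|\hat{\mathcal C}(\rho)-\mathcal C(\rho)\|_1\ge\frac{c_0}5\,d\sqrt{mn}\,\tau.$$

## 7 Conclusions and outlook

For MUB data and ranks above a constant, a better analysis of PLS can improve the diamond-norm consequence of [1] by at most a logarithm. Reaching $d^6/\epsilon^2$ within the two-step method requires giving up the contraction property (5). Switching to ML does not help, whereas normalisation does.

Our constants are not optimised. The results concern scaling with dimension in the worst case, and do not predict the size of the effect for few-qubit gates. We leave open the exact PLS exponent for Pauli data, the smallest ranks, and whether ML needs even more than $d^7/\epsilon^2$ samples.

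# Appendix

## A Concentration bounds for the LS estimators

This appendix proves Proposition 1.

### A.1 Tools

We use two published inequalities.

**Matrix concentration** [12, Section 2.3.2]. Let $\Xi,\Xi_1,\dots,\Xi_N$ be i.i.d. centred $p_1\times p_2$ matrices. Suppose that
$$\|\mathbb E\,\Xi\Xi^\dagger\|_\infty,\ \|\mathbb E\,\Xi^\dagger\Xi\|_\infty\le\varsigma^2,\qquad\mathbb E|\langle O,\Xi\rangle|^2\le v^2\|O\|_2^2\ \text{ for all }O,\qquad\|\Xi\|_\infty\le\varrho.$$
Then
$$\mathbb E\Big\|\frac1{\sqrt N}\sum_i\Xi_i\Big\|_\infty\le C\Big(\varsigma+v\log^{3/2}(p_1+p_2)+\frac\varrho{\sqrt N}\log^2(p_1+p_2)\Big).\tag{9}$$
This is the sharp concentration theorem of [12] for the Hermitian dilation. We have bounded the free model by $2\varsigma$ and split the mixed terms by Young's inequality.

**Haar concentration** [13]. Let $U\in\mathrm U(d)$ be Haar distributed, and let $F$ be $L_F$-Lipschitz in Frobenius norm. Then
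$$\Pr[|F(U)-\mathbb EF(U)|\ge u]\le2\exp(-cdu^2/L_F^2).\tag{10}$$

Expanding $X$ in the Pauli basis and using (3) gives $\mathbb E_\mu X^2=\gamma\mathbb 1$. For every linear map $\mathcal L$ into matrices, it also gives
$$\|\mathbb E_\mu\mathcal L(X)\mathcal L(X)^\dagger\|_\infty,\ \|\mathbb E_\mu\mathcal L(X)^\dagger\mathcal L(X)\|_\infty\le\gamma\max_\sigma\|\mathcal L(\sigma)\|_\infty^2.\tag{11}$$
In the same way,
$$\mathbb E_\mu|\langle O,X\rangle|^2\le\nu\|O\|_2^2,\qquad\nu:=\max_\sigma w_\sigma/D.\tag{12}$$
Here $\nu\le2$ for MUB data and $\nu=(9/4)^k$ for Pauli data. In all cases $\nu\le2\gamma d^{-7/5}$.

Finally, let $V=\mathbb E_\mu[f_\Phi X^2]$. By the 2-design property, $V$ is obtained by applying the map $O\mapsto(p-1)O+p\,\mathrm{Tr}(O)\mathbb 1$ to every tensor factor of $\Phi$. In particular, $\|V\|_\infty\le4D\le4\gamma$ for MUB data.

### A.2 Choice of bases

Write $f=f_\Phi$, $h=\|QXP\|_2^2$ and $\zeta=\mathbb E_\mu[f\,1_{\{f\le2\}}h]$. We show that some choice of bases gives
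$$\max_xf(x)\le4d^{6/5},\qquad\|V\|_\infty\le2^{12}\gamma,\qquad\zeta\ge n\gamma/128.\tag{13}$$
Rotate the whole construction by $U_s\otimes U_a$, with independent Haar unitaries.

*First condition.* For fixed $x$ and $U_a$, the function $F=\langle z_x|\Phi|z_x\rangle^{1/2}$ is 1-Lipschitz in $U_s$. By trace preservation its mean square is $1/D$. Inequality (10) with $u=d^{-2/5}$, and a union bound over $x$, give the first condition with probability $1-o(1)$.

*Second condition.* We claim that $\mathbb E\|V\|_\infty\le4\gamma$. Only Pauli data need an argument. In that case
$$V=\sum_J2^{2k-|J|}\,\Phi_J\otimes\mathbb 1,$$
where $J$ runs over sets of qubits and $\Phi_J$ is the marginal on $J$.

Any two non-identity Pauli matrices are unitarily conjugate. So $\mathbb E[\mathrm{Tr}(\Phi\sigma)]^2$ depends only on which of the two factors of $\sigma=\sigma_s\otimes\sigma_a$ are the identity. Parseval's identity and (6) bound it by $D/(D-1)^2$ if neither is, and by $5/(D-1)$ if only $\sigma_a$ is. It vanishes if only $\sigma_s$ is. Thus it is at most $6/D$ for $\sigma\ne\mathbb 1$, and
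$$\mathbb E\|\Phi_J-2^{-|J|}\mathbb 1\|_2^2\le6\cdot2^{|J|}/D.$$
Summing over $J$ and using $(2+\sqrt2)^2/2<25/4$, we obtain
$$\mathbb E\|V\|_\infty\le(5/2)^{2k}+\sqrt6\,(2+\sqrt2)^{2k}/2^k\le4\gamma.$$
By Markov's inequality the second condition fails with probability at most $2^{-10}$.

*Third condition.* Average over both the rotation and $x\sim\mu$. The vector $(U_s\otimes U_a)^\dagger z_x$ forms a 2-design in scenario 3. Otherwise it is a product of two independent Haar vectors. So, for Hermitian $O,O'$ rotating with the construction,
$$\mathbb E[f_Of_{O'}]=\frac D\kappa\Big(\mathrm{Tr}O\,\mathrm{Tr}O'+\langle O,O'\rangle+\langle\mathrm{Tr}_sO,\mathrm{Tr}_sO'\rangle+\langle\mathrm{Tr}_aO,\mathrm{Tr}_aO'\rangle\Big).\tag{14}$$
Here $\kappa=(d+1)^2$, except in scenario 3, where $\kappa=D+1$ and the last two terms are absent. By (6) and $m\le d/4$, this gives $\mathbb E(f-1)^2\le2/m$. It also gives $\mathbb Ef_P^2\le4n^2$. We claim that
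$$\mathbb Eh\ge n\gamma/16,\qquad\mathbb Eh^2\le64n^2\gamma^2.\tag{15}$$

For MUB data, $P$ and $Q$ are orthogonal on both tensor factors, so $QXP=\kappa Q|z\rangle\langle z|P$. Thus $h=(\kappa/D)^2f_Qf_P$, and (14) gives $\mathbb Eh=\kappa n/16$. Since $D\le\gamma\le\kappa\le2D$, we also have $h\le4\gamma f_P$. This proves (15).

For Pauli data, write $X=X_s\otimes X_a$ and rotate $X$ instead of the construction. Then $\mathbb E[X_sS_2X_s]$ is a linear combination of $S_2$ and $\mathbb 1$. The coefficient of $\mathbb 1$ is
$$\frac{q(5^k-1/d)}{D-1}\ge\frac{5^k}{4d}.$$
The same holds on the ancilla. Only the term $\mathbb 1\otimes\mathbb 1$ overlaps with $P$, so $\mathbb Eh\ge n\gamma/16$. Moreover $h\le\mathrm{Tr}(PX^2)$, and $X^2/(D\gamma)$ is a mixture of pure product states. Convexity and (14) give $\mathbb Eh^2\le4n^2\gamma^2$. This proves (15) in the remaining case.

By the Chebyshev and Cauchy–Schwarz inequalities, and since $m\ge2^{19}$,
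$$\mathbb E\zeta\ge\tfrac12\mathbb E\big[h\,1_{\{|f-1|\le1/2\}}\big]\ge\tfrac12n\gamma\Big(\tfrac1{16}-8\sqrt{8/m}\Big)\ge\frac{n\gamma}{64}.$$
For every rotation, $\zeta\le2\,\mathbb E_\mu\mathrm{Tr}(PX^2)=2n\gamma$. The third condition therefore holds with probability at least $2^{-8}$. Hence (13) holds with probability at least $2^{-8}-2^{-10}-o(1)$.

*Flatness when $m=q$ and $n=q^2$.* In this case
$$\Phi_1\preceq\frac2D\mathbb 1,\qquad\Phi_2\preceq\frac1d\sum_j|e_j\otimes j\rangle\langle e_j\otimes j|.$$
Here $j$ runs over the ancilla basis, and each basis vector of $S_4$ occurs four times among the $e_j$.

The norm of $(\mathbb 1\otimes\langle j|)z_x$ is a 1-Lipschitz function of $U_a$ with mean square $1/d$. By (10), with probability $1-o(1)$ it is at most $2d^{-1/4}$ for all $j$ and $x$. Fix such a $U_a$. Since $\sum_j\|O^\dagger e_j\|^2\le4\|O\|_2^2$ for every matrix $O$, the squared Lipschitz constant of $F$ in $U_s$ is at most $2/D+16d^{-3/2}$.

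Now (10) gives $\mathrm{Var}\,F=O(d^{-5/2})$, so $\mathbb EF=(1-o(1))/d$. Apply (10) with $u=d^{-9/8}$ and take a union bound over $x$. This yields $\max_x|f(x)-1|=o(1)$ with probability $1-o(1)$.

We fix a rotation with all the required properties.

### A.3 The admissible matrix

Expectations now refer to the data. Put $\xi=QXP$, which has mean $Q\Phi P=0$. Let
$$g=\xi\,1_{\{f\le2\}},\qquad\tilde g=g-\mathbb Eg,\qquad T_0=\frac1N\sum_i\tilde g_i.$$
Because of the truncation, second moments of $\tilde g$ are dominated by twice those of $\xi$ under $\mu$.

Let $\mathcal R$ rearrange the entries of a matrix so that its left ancilla index becomes the only row index. It preserves the Frobenius norm, and $\mathcal R(O)\mathcal R(O)^\dagger=\mathrm{Tr}_s(OO^\dagger)$. For each Pauli matrix $\sigma$, both $Q$ and $\sigma$ are products across $s$ and $a$, so
$$\|\mathcal R(Q\sigma P)\|_\infty^2=\|\mathrm{Tr}_s(Q\sigma P\sigma Q)\|_\infty\le\|\mathrm{Tr}_sP\|_\infty=n/q.$$
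By (11)–(13), inequality (9) applies with $\varrho=2d\sqrt\gamma$ and the following parameters.

| Summand | $\varsigma^2$ | $v^2$ |
|---|---|---|
| $X-\Phi$ | $2^{12}\gamma$ | $4d^{6/5}\nu$ |
| $\tilde g$ | $2\gamma$ | $2\nu$ |
| $\mathcal R(\tilde g)$ | $2\gamma n/q$ | $2\nu$ |

As $N\ge d^4$, both $v$ and $\varrho/\sqrt N$ are $O(\varsigma d^{-1/10})$ in each row. By Markov's inequality there is an absolute $C_1\ge60$ such that, with probability at least $0.97$,
$$\|E\|_\infty\le\tau,\qquad\|T_0\|_\infty\le\tau,\qquad\|\mathcal R(T_0)\|_\infty^2\le n\tau^2/q.$$
On this event $T=T_0/\tau$ is admissible.

The quantity $\langle T_0,E\rangle=N^{-2}\sum_{i,j}\langle\tilde g_i,\xi_j\rangle$ has mean $\zeta/N$. Both $\tilde g$ and $\xi$ are centred. Also $\|\tilde g\|_2^2\le4D\gamma$ and $\mathbb E\|\xi\|_2^2\le\mathrm{Tr}(PV)\le2^{12}n\gamma$. Its variance is therefore at most
$$\frac{\mathbb E|\langle\tilde g_1,\xi_1\rangle|^2}{N^3}+\frac{2\,\mathbb E|\langle\tilde g_1,\xi_2\rangle|^2}{N^2}\le\Big(\frac{4D\gamma}N+4\nu\Big)\frac{2^{12}n\gamma}{N^2}=o\Big(\frac{\zeta^2}{N^2}\Big).$$
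With probability $1-o(1)$ we thus have $\mathrm{Re}\langle T_0,E\rangle\ge n\gamma/(256N)$. Proposition 1 follows with $a=1/(512C_1^2)$. ∎

## B Proof of Proposition 2

Admissibility of $T$ and $n\le q^2$ give
$$0\preceq W\preceq\frac{2s^2}\lambda Q=\frac{2t}{K^2}Q,\qquad\mathrm{Tr}_sW=\frac{tm}qA_2.$$
Also $\mathrm{Tr}_sT=0$ and $\mathrm{Tr}_s(H-Z)=-(m/q)A_2$, because the $S_i$ are mutually orthogonal. Hence $\mathrm{Tr}_sB_T=0$.

For positivity, first note that
$$\lambda P+s(T+T^\dagger)+W\succeq\lambda^{-1}(\lambda P+sT)(\lambda P+sT)^\dagger\succeq0.$$
Next, (8) gives $t\le\ell/5$. On the span of $\alpha_i$ and $\beta_i$, the matrix $\Phi+B_T$ equals
$$\begin{pmatrix}\ell+4t&\ell+t\\ \ell+t&\ell-t\end{pmatrix}.$$
This has positive trace and determinant $t(\ell-5t)\ge0$. On $\alpha_i'$ the matrix equals $\ell-4t\ge0$. The term $\Phi_2$ and the term containing $\chi$ are unchanged. This proves the first assertion.

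For the second, observe that $tm\tau=n\tau^2/(c_0K)$ and $\|W+t(H-Z)\|_1\le12tm$. Hypothesis 2 gives
$$\langle G,B_T\rangle\ge2san\tau-36tm\tau=\Big(36-\frac{36}{c_0K}\Big)n\tau^2.\tag{16}$$

Since $Y\succeq0$, we have $\|QYP\|_1^2\le\mathrm{Tr}(QY)\,\mathrm{Tr}(PY)$. Using $\Phi Q=0$ and hypothesis 1, we find
$$s\langle\Delta,T+T^\dagger\rangle\le2s\|QYP\|_1\le2s\sqrt{32\theta}\,n\tau=18n\tau^2,$$
$$\langle\Delta,W\rangle\le\frac{2t}{K^2}\mathrm{Tr}(QY)\le\frac{32}{c_0K^2}\,n\tau^2.$$
Moreover $\langle\Delta,Z\rangle=\mathrm{Tr}(YZ)\ge0$. Combining these three bounds with (16) and hypothesis 3 yields
$$t\langle\Delta,H\rangle\ge\Big(36-16-18-\frac{68}{c_0K}\Big)n\tau^2\ge n\tau^2.$$
Hence $\langle\Delta,H\rangle\ge c_0\sqrt{mn}\,\tau$. Finally, $H=H_s\otimes|b\rangle\langle b|$ with $\|H_s\|_\infty=5$, so
$$d\langle\Delta,H\rangle=\langle H_s,\hat{\mathcal C}(\rho)-\mathcal C(\rho)\rangle\le5\|\hat{\mathcal C}(\rho)-\mathcal C(\rho)\|_1.\qquad∎$$

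## C Proof of Theorem 1

We first show that every PLS estimate approximately satisfies the optimality condition of a projection. For the direct method the argument is standard in low-rank estimation (compare [14]).

**Lemma 1.** *Let $\Phi$ have rank at most $r$, and let $\tau\ge\max\{\|E\|_\infty,\sqrt{\gamma/N}\}$. Let $Y=\Phi+\Delta$ be a PLS estimate. Put $G=E$ for the direct method, and $G=\hat\Phi_{CP1}-\Phi+Y-Y'$ for the two-step method. Then $\|G\|_\infty\le3\tau$, $\|\Delta\|_2\le4\sqrt r\,\tau$, and*
$$\langle G-\Delta,\Psi-\Phi\rangle\le4r\tau^2\quad\text{for all }\Psi\in\mathcal{CPTP}.$$

*Proof.* The bound on $G$ is immediate. The direct projection satisfies $\langle E-\Delta,\Psi-Y\rangle\le0$. By (1),
$$\langle E-\Delta,\Psi-\Phi\rangle\le\langle E-\Delta,\Delta\rangle\le2\sqrt r\,\tau\|\Delta\|_2-\|\Delta\|_2^2\le r\tau^2.$$
Taking $\Psi=\Phi$ gives $\|\Delta\|_2\le2\sqrt r\,\tau$.

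For the two-step method, (1) and (4) give $\|\hat\Phi_{CP1}-\Phi\|_2^2\le8r\tau^2$. Squaring (5) and expanding around $\Phi$ gives
$$\|Y'-\Phi\|_2^2+2\langle\hat\Phi_{CP1}-Y',\Psi-\Phi\rangle\le8r\tau^2.$$
The last claim follows because $G-\Delta=\hat\Phi_{CP1}-Y'$. Taking $\Psi=\Phi$ gives $\|\Delta\|_2\le(\sqrt{8r}+1)\tau$. ∎

*Choice of parameters.* Take $\chi=0$, $\tau=C_1\sqrt{\gamma/N}$ and $K_0=\lceil68/c_0\rceil$. For integers $n$ between $n_0=K_0^2m_0$ and $n_1=\lfloor r/16\rfloor\le q^2$, put
$$m(n)=\min\{\lfloor n/K_0^2\rfloor,q\},\qquad\varphi(n)=d\sqrt{n\,m(n)}\,\tau.$$
For large $d$ we have $m(n)\ge m_0$ and $K_0^2\le n/m(n)\le\max\{2K_0^2,q\}\le d$. The assumption $N\ge Cd^2\gamma$ ensures that $\varphi(n_0)\le c_0/20$ and $N\ge d^4$.

Choose the largest $n\le n_1$ with $\varphi(n)\le c_0/20$. Set $m=m(n)$ and $\lambda=\theta K\tau$. Then (8) holds, and $\Phi$ has rank at most $2n\le r$. Since $\varphi(n+1)\le2\varphi(n)$,
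$$\varphi(n)\ge\min\{c_0/40,\varphi(n_1)\}\ge c\min\Big\{1,\ d\sqrt{r\min\{r,d\}\,\gamma/N}\Big\}.\tag{17}$$

*Verification of the hypotheses.* Work on the event of Proposition 1, and apply Lemma 1 with rank bound $2n$. Taking $\Psi=\Phi+B_T$ gives hypothesis 3 of Proposition 2. Hypothesis 1 follows from (7) and $\|\Delta\|_2\le4\sqrt{2n}\,\tau$:
$$\mathrm{Tr}(QY)\le\sqrt{2m}\,\|\Delta\|_2\le8\sqrt{mn}\,\tau,\qquad\mathrm{Tr}(PY)\le n\lambda+6n\tau\le2n\lambda.$$

Hypothesis 2 is immediate for the direct method. For the two-step method, let $G_0=\hat\Phi_{CP1}-\hat\Phi_{LS}$. It has norm at most $3\tau$ and commutes with $\Phi+E$. Therefore
$$\lambda\,QG_0P=Q[G_0,\Phi]P=-Q[G_0,E]P,$$
and so $\|QG_0P\|_\infty\le6\tau^2/\lambda$. We have $G=E+G_0+(Y-Y')$, $\|T\|_1\le n$ and $\|T\|_2\le\sqrt n$. Since $\sqrt n\ge\theta K\ge7/a$,
$$\mathrm{Re}\langle T,G\rangle\ge\Big(2a-\frac6{\theta K}-\frac1{\sqrt n}\Big)n\tau\ge an\tau.$$
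Proposition 2 and (17) complete the proof. ∎

## D Proof of Theorem 2

Take $m=q$, $n=q^2$, $\chi=1$, $\tau=C_1\sqrt{\gamma/N}$ and $\lambda=\theta K\tau$. For large $d$ and $N\ge Cd^7$, conditions (8) hold. In addition,
$$K\tau D\le tD\le\ell D/5=1/5.$$
Write $R=\sqrt n\,\tau$ and $f=f_\Phi$. Let $\hat f(x)$ be $M$ times the observed frequency of $x$.

There are $M\le2d^4$ records, and $\mathbb E_\mu(\hat f-f)^2$ has expectation at most $M/N$. Since $C_1\ge60$, we have $R^2\ge100M/N$. By the flatness in Proposition 1, every record has expected count at least $d^3/4$. Markov's inequality and a Chernoff bound now show that, with probability at least $0.9$, the event of Proposition 1 occurs together with
$$\mathbb E_\mu(\hat f-f)^2\le R^2,\qquad\max_x|\hat f(x)-1|=o(1).$$

Let $Y=\Phi+\Delta$ be an ML estimate. Then $f_Y>0$, because every record has been observed. Put $e=\hat f-f_Y$. We apply Proposition 2 with $G=E$, for which hypothesis 2 already holds.

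*Control of the residual.* Let $u=\sqrt{\hat f}-\sqrt{f_Y}$. We compare the Hellinger, Kullback–Leibler and chi-squared divergences, using that $Y$ is at least as likely as $\Phi$:
$$\mathbb E_\mu u^2\le\mathrm{KL}(\hat f\,\|\,f_Y)\le\mathrm{KL}(\hat f\,\|\,f)\le\mathbb E_\mu\frac{(\hat f-f)^2}f\le2R^2.$$
Since $e=2u\sqrt{\hat f}-u^2$, every function $\psi$ satisfies
$$\mathbb E_\mu|e\psi|\le3R\,(\mathbb E_\mu\psi^2)^{1/2}+2R^2\max|\psi|.\tag{18}$$
By (3), $E-\Delta=\mathbb E_\mu[eX]$. Using (12) with $\nu\le2$, and $\|X\|_1\le4D$, we obtain for Hermitian $O$
$$|\langle E-\Delta,O\rangle|\le5R\|O\|_2+8R^2D\|O\|_\infty.\tag{19}$$

*Hypothesis 1.* We have $R^2D=K\tau D\cdot\sqrt{mn}\,\tau\le\sqrt{mn}\,\tau/5$. Applying (19) to $L$ and to $P$ gives
$$|\langle L,\Delta\rangle|\le2m\tau+(5\sqrt2+2)\sqrt{mn}\,\tau\le16\sqrt{mn}\,\tau,\qquad|\langle P,\Delta\rangle|\le7n\tau\le n\lambda.$$
Together with (7), this is hypothesis 1.

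*Hypothesis 3.* For any $\Psi\in\mathcal{CPTP}$, first-order optimality of $Y$ gives $\mathbb E_\mu[\hat ff_\Psi/f_Y]\le1$. Pointwise,
$$\hat f/f_Y\ge2-f_Y/\hat f=1+e/\hat f.$$
As $f_\Psi\ge0$ and $\mathbb E_\mu f_\Psi=1$, it follows that $\mathbb E_\mu[ef_\Psi/\hat f]\le0$. Using $\mathbb E_\mu e=0$ and (18), we get
$$\mathbb E_\mu\big[e\,f_{\Psi-\Phi}/\hat f\big]\le\mathbb E_\mu\big[e(\hat f-f)/\hat f\big]\le4R^2.\tag{20}$$

We want a direction $\Psi-\Phi$ with both partial traces equal to zero. Set
$$B_0=(\mathrm{Tr}_aB_T)\otimes A_3/q,\qquad B=B_T-B_0.$$
We have $\mathrm{Tr}_aT=0$, $\|\mathrm{Tr}_aW\|_\infty\le2t$ and $\|\mathrm{Tr}_a(H-Z)\|_\infty=4$. Hence
$$\|B_0\|_\infty\le6t/q\le1/(2D),\qquad\|B_0\|_2\le12t.$$
Both partial traces of $B$ vanish. By the first part of Proposition 2, $\Psi=\Phi+B$ lies in $\mathcal{CPTP}$.

Since $t\sqrt m=R/c_0$ and $s\le t$, the definition of $B_T$ gives $\|B\|_2=O(R)$ and $\|B\|_\infty=O(t)=O(1/D)$. The vanishing partial traces give $\langle X,B\rangle=(\kappa/D)f_B$, with $\kappa$ as in (14) and $1\le\kappa/D\le2$. Thus $\mathbb E_\mu f_B^2=O(R^2)$ by (12), and $\max|f_B|=O(1)$.

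By (18), removing the weight $1/\hat f=1+o(1)$ from the left side of (20) costs $o(R^2)$. Therefore
$$\langle E-\Delta,B\rangle=\frac\kappa D\,\mathbb E_\mu[ef_B]\le(8+o(1))R^2.$$
Inequality (19) gives $\langle E-\Delta,B_0\rangle=o(R^2)$. Adding the two bounds proves hypothesis 3.

Proposition 2 now gives an error of at least $\frac{c_0}5dq^{3/2}\tau\ge c\sqrt{d^7/N}$. ∎

## E Proofs of Theorem 3 and Corollary 1

With probability at least $0.9$ we have $\|E\|_\infty\le\tau:=C\sqrt{\Gamma/N}$. In scenarios 1–3 this is the matrix Bernstein bound of [1, Corollary 2]. In scenario 4 each $z_x$ is a product vector, so trace preservation gives $f_\Phi\le d$. The claim then follows from (9) and Markov's inequality, with $\varsigma^2=4\gamma$, $v^2=2d$ and $\varrho=2d\sqrt\gamma$.

For a PLS estimate, (1), (2) and Lemma 1 give
$$\|\Delta\|_\diamond\le2d\sqrt{\min\{r,d\}}\,\|\Delta\|_2\le8d\sqrt{r\min\{r,d\}}\,\tau.$$

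For the normalised estimate, (1), (2) and (4) give
$$\delta:=\|\hat\Phi_{CP1}-\Phi\|_\diamond\le4d\min\{r,d\}\,\tau.$$
We show that the final error is at most $4\delta$. This is trivial if $\delta\ge1$. Otherwise, comparing the traces of outputs gives $\|\hat M-\mathbb 1\|_\infty\le\delta<1$. The map with Choi matrix $\hat\Phi_{CP1}$ is conjugation by $(\hat M^\top)^{1/2}$ followed by $\hat{\mathcal C}$. Its diamond distance from $\hat{\mathcal C}$ is therefore at most
$$(1+\|\hat M^{1/2}\|_\infty)\,\|\hat M^{1/2}-\mathbb 1\|_\infty\le3\delta.$$
The triangle inequality completes the proof of Theorem 3.

The upper bounds in Corollary 1 follow by solving for $N$. For the lower bounds, take $N$ to be a small constant multiple of $d^2\gamma r\min\{r,d\}/\epsilon^2$ in Theorem 1, and of $d^7/\epsilon^2$ in Theorem 2. For $\epsilon\le c$ these values of $N$ satisfy the hypotheses, and the error exceeds $\epsilon$ with probability at least $0.9$. ∎
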